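# Near-minimal EMPs with size-independent horizon and accuracy in dynamical networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamical networks with $n$ nodes, known topology and bounded degrees, in which loops are allowed. We show that any valid Excitation and Measurement Pattern (EMP), in particular a minimal one, acquires two properties when at most $\varepsilon n$ signals are added. First, generic strictly proper finite impulse response modules of a given length are uniquely determined, within that class, by a number of impulse response coefficients that does not depend on $n$. The network is thus identified from the joint data of subnetworks of bounded size. Second, for stable strictly proper networks with bounded gains, whose first impulse response coefficients are independent with bounded densities, the expected frequency-averaged logarithm of the asymptotic variance of every module is bounded independently of $n$. An example shows that this variance can be exponential in $n$ for an exactly minimal EMP.

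## 1 Introduction

In a dynamical network, scalar node signals are linked by transfer functions, called modules, along the edges of a directed graph [1]. A basic question is which nodes must be excited and which must be measured for the modules to be identifiable. When all nodes are excited, or all are measured, it is answered by rank conditions and disjoint paths [2,3].

The general case was introduced in [4], where it was shown that every node must be excited or measured. A choice of excited and measured nodes is called an Excitation and Measurement Pattern (EMP), and it is valid if it makes the network generically identifiable. The nodes that every valid EMP must excite, or must measure, were determined in [5]. Local identifiability is characterized by a rank condition [6], and it does not imply identifiability [7].

Valid EMPs are completely described for trees [4], loops [8] and parallel paths networks [9]. For directed acyclic graphs (DAGs), the available synthesis methods proceed by decomposition. Cheng et al. [10] cover the graph by trees. Mapurunga, Gevers and Bazanella [11], whose work is our starting point, cover it by induced trees and parallel paths networks, and prove that EMPs designed for these pieces combine into a valid EMP. They do not claim that its cardinality is close to minimal, and they treat accuracy, studied in [12,13], as a separate objective.

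This leaves two questions.

1. *How many signals are lost by identifying a network from small pieces?* A minimal EMP may rely on signals that cross the whole network. The classical identifiability test accordingly uses a number of impulse response coefficients that grows linearly with the network size [14].
2. *How many signals separate identifiability from accurate identification?* Identifiable linear systems can require exponentially many data [15], and validity by itself gives no protection against this.

We show that, for networks of bounded degree and under the assumptions stated below, both losses are an arbitrarily small fraction of the minimal cardinality. Let the digraph have $n$ nodes and in- and out-degrees at most $\Delta$. Any valid EMP can be enlarged by at most $\varepsilon n$ signals, hence by a factor of at most $1+\varepsilon$, so as to obtain the following.

- **Bounded horizon (Theorem 5.1).** Generic strictly proper finite impulse response (FIR) modules of length $D$ are uniquely determined, among all such modules, by the measured impulse responses up to a lag $h(\Delta,D,\varepsilon)$. These data coincide with those of the balls of radius $h$ around the excited nodes, each taken in isolation.
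- **Bounded variance (Theorem 6.1).** Suppose that the network is stable and strictly proper, with bounded gains, and that the first impulse response coefficients of its modules are independent with bounded densities. For every module, the expected frequency average of the logarithm of its asymptotic variance is at most of order $\Delta^5\varepsilon^{-4}$. The modules may have any order.

Both results rest on Theorem 4.1, which needs no degree bound. In a network with $m$ edges, $8k$ additional signals make the linearized identification problem invertible with a delay of at most $900(m/k)^3$.

These statements cannot be obtained by cutting the graph, since removing a small fraction of the nodes of an expander leaves a large component. We prove instead that, after a few random signals are added, every first-order ambiguity comes from a sparse combination of row and column operations on the network equations. Dources and dinks [5] correspond to a single such operation.

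Three ideas are borrowed. That observing a few random coordinates removes most dependencies is the pinning lemma [16,17], whose linear-algebraic form appears in [18]. Controlling near-singularity by a determinant with integer coefficients goes back to Lück [19]. The last step of our algorithm is a sequential D-optimal design [20]. To our knowledge, the sparse description of ambiguities and the size-independent bounds are new. Our constants are large, and we do not compute a minimal EMP: the results apply to whichever valid EMP is supplied.

Section 2 fixes the setting. Section 3 describes the ambiguities, and Section 4 bounds the delay. Section 5 proves the decomposition into bounded pieces. Section 6 gives the design algorithm and its accuracy, Section 7 gives an example, and Section 8 concludes.

## 2 Definitions, Notations and Preliminaries

We consider the network
$$w=G(z)w+Br,\qquad y=Cw,$$
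on a digraph $(\mathcal V,\mathcal E)$ with $n$ nodes, $m$ edges, no self-loops and no isolated nodes. The module $G_{ij}$ is proper, and it is zero unless $(j,i)\in\mathcal E$. The selection matrices $B$ and $C$ define the sets $\mathcal B$ of excited nodes and $\mathcal C$ of measured nodes. We use the following notations.

- $L=I-G$, $T=L^{-1}$ and $M=CTB$.
- $t=z^{-1}$ is the delay operator, and $e_i$ is the $i$-th unit vector.
- $\mathcal N_i^-$ and $\mathcal N_i^+$ are the sets of in- and out-neighbors of $i$, and $\bar{\mathcal N}_i^\pm=\mathcal N_i^\pm\cup\{i\}$.
- $\Delta$ is an upper bound on all in- and out-degrees.
- $k$ is an integer with $1\le k\le m$, and $q=m/k$.

**Definition 1** [3,11]. The EMP $(\mathcal B,\mathcal C)$ is **valid** if, for every rational parametrization consistent with the digraph and almost all parameter values, $M$ determines $G$ among the network matrices consistent with the digraph. Its cardinality is $|\mathcal B|+|\mathcal C|$. A valid EMP of least cardinality is **minimal**.

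An *enlargement by $p$ signals* adds at most $p$ elements in total to $\mathcal B$ and $\mathcal C$. A *perturbation* is a matrix $Z$ with $Z_{ij}=0$ unless $(j,i)\in\mathcal E$. Its first-order effects on $T$ and on $M$ are
$$H(Z)=TZT,\qquad JZ=C\,H(Z)\,B .$$
We view $J=J(G)$ as a matrix with $m$ columns.

**Definition 2.** An EMP is **locally valid** if $J$ has rank $m$ for almost all values of the modules.

**Proposition 2.1** [4], [6, Corollary 4.1]. A valid EMP is locally valid and satisfies $\mathcal B\cup\mathcal C=\mathcal V$. In particular, its cardinality is at least $n$.

Enlargement preserves both kinds of validity.

For a field $\mathbb F$, let $\mathcal O=\mathbb F[[t]]$ and $\mathcal O_d=\mathcal O/(t^d)$. All dimensions are taken over $\mathbb F$. The *order* of a matrix of Laurent series, written $\operatorname{ord}$, is the least power of $t$ that occurs in it. We use two standard facts.

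- An $\mathcal O_d$-module of dimension at most $s$ is annihilated by $t^s$.
- Invertible row and column operations reduce a matrix of rank $r$ over $\mathcal O$ to a diagonal matrix with nonzero entries $t^{\delta_1},\dots,t^{\delta_r}$, where $\delta_1\le\dots\le\delta_r$. These are its *Smith exponents*, and $\delta_1+\dots+\delta_j$ is the least order of a $j\times j$ minor.

## 3 Ambiguities and sparse exchanges

In this section we describe the perturbations that an EMP cannot see, once a few random signals have been added.

**Definition 3.** An **exchange** for $(\mathcal B,\mathcal C)$ is a pair of $n\times n$ matrices $(X,Y)$ such that $XB=0$, $CY=0$, and $Z=XL+LY$ is a perturbation. We say that it *produces* $Z$.

Such a perturbation is invisible, because
$$CT(XL+LY)TB=CTXB+CYTB=0. \tag{1}$$

Several known necessary conditions are instances of (1). If $j$ is neither excited nor measured, take $X=-Y=e_je_j^{\top}$. A node $j$ is a *dource* if all its in-neighbors have an edge to one same out-neighbor $i$ of $j$ [5]. If it is not excited, take $X=e_ie_j^\top$ and $Y=0$. This also covers sources. *Dinks* and sinks are the dual notions, and they must be measured.

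In general, $X$ and $Y$ have of the order of $n^2$ free entries. The next theorem reduces this number to a multiple of $m$.

**Definition 4.** Let $\pi_i=1+|\mathcal N_i^-|+|\mathcal N_i^+|$ and $W=\sum_i\pi_i\le4m$. The **random enlargement** $(\mathcal B',\mathcal C')$ of $(\mathcal B,\mathcal C)$ excites and measures $3k$ nodes, drawn independently with probabilities $\pi_i/W$.

**Theorem 3.1.** Let $d\ge1$ and $s\ge0$ be integers. Let $L$ be an invertible matrix over $\mathcal O_d$ whose off-diagonal entries vanish outside the edges, and let $(\mathcal B,\mathcal C)$ be any EMP. Denote by $K'$ the set of perturbations over $\mathcal O_d$ that are invisible to the random enlargement. There is a random set $\Omega$ of positions in the pair $(X,Y)$, with
$$\mathbb E|\Omega|\le 96\,mq^2\,\frac{d}{s+1},$$
such that, for every $Z\in K'$, the perturbation $t^{2s}Z$ is produced by an exchange for $(\mathcal B,\mathcal C)$ supported in $\Omega$.

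**Proof.** Call the drawn nodes $b_1,\dots,b_k$, $c_1,\dots,c_k$ and $v_1,\dots,v_k$. The perturbations form a space of dimension $md$. Any linear maps $f_1,\dots,f_N$ on this space satisfy
$$\sum_a\dim f_a\Big(\bigcap_{a'\ne a}\ker f_{a'}\Big)\le md. \tag{2}$$
Indeed, intersecting only over $a'<a$ does not decrease any term, and the sum then telescopes.

*Step 1: one more row or column of $H$ carries little information.* Put $\mathcal B_1=\mathcal B\cup\{b_1,\dots,b_{k-1}\}$ and $\mathcal C_1=\mathcal C\cup\{c_1,\dots,c_{k-1}\}$. Define
$$K_1=\{Z:H(Z)_{\mathcal C_1\mathcal B_1}=0\},\qquad \alpha_i(Z)=H(Z)_{\mathcal C_1 i},\qquad \beta_u(Z)=H(Z)_{u\mathcal B_1},$$
$$\mu(u,i)=\dim\{H(Z)_{ui}: Z\in K_1\cap\ker\alpha_i\cap\ker\beta_u\}.$$
Apply (2) to the $k^2$ maps $Z\mapsto H(Z)_{c_pb_r}$. By symmetry, all terms have the same expectation, and the term $p=r=k$ is at least $\mu(c_k,b_k)$. Since $(c_k,b_k)$ is independent of $(\mathcal B_1,\mathcal C_1)$,
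$$\mathbb E\sum_{u,i}\pi_u\pi_i\,\mu(u,i)\le \frac{W^2md}{k^2}. \tag{3}$$
The same argument for the $k$ maps $\beta_{c_p}$, and for the $k$ maps $\alpha_{b_r}$, gives
$$\mathbb E\sum_u\pi_u\dim\beta_u(K_1)\le\frac{Wmd}{k},\qquad \mathbb E\sum_i\pi_i\dim\alpha_i(K_1)\le\frac{Wmd}{k}. \tag{4}$$

*Step 2: most rows and columns become nearly independent.* Define
$$\varphi_l(Z)=\big(\text{row $l$ of }Z,\ (\beta_u(Z))_{u\in\bar{\mathcal N}_l^-}\big),\qquad \psi_j(Z)=\big(\text{column $j$ of }Z,\ (\alpha_i(Z))_{i\in\bar{\mathcal N}_j^+}\big),$$
and $\Phi(K)=\sum_l\dim\varphi_l(K)+\sum_j\dim\psi_j(K)$. By (4),
$$\mathbb E\,\Phi(K_1)\le2md+2Wmd/k\le4Wmd/k .$$
Measure the dependence of two maps on a submodule $K$ by
$$I_K(f,g)=\dim\frac{K}{(K\cap\ker f)+(K\cap\ker g)}=\dim g(K)-\dim g(K\cap\ker f).$$
Let $K_{r+1}=K_r\cap\ker\alpha_{v_r}\cap\ker\beta_{v_r}$ for $1\le r\le k$. Then
$$\Phi(K_r)-\Phi(K_{r+1})\ge\sum_lI_{K_r}(\alpha_{v_r},\varphi_l)+\sum_jI_{K_r}(\beta_{v_r},\psi_j).$$
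For some $r$, the left side has expectation at most $4Wmd/k^2$. Fix this $r$ and write $K=K_r$, so that $K'\subseteq K\subseteq K_1$. Given the earlier draws, $v_r$ takes each value with probability at least $1/W$. Hence
$$\mathbb E\Big[\sum_{l,i}I_K(\alpha_i,\varphi_l)+\sum_{u,j}I_K(\beta_u,\psi_j)\Big]\le\frac{4W^2md}{k^2}. \tag{5}$$

Let $\Omega$ consist of

- the positions $X_{li}$ with $i\notin\mathcal B_1$ and $I_K(\alpha_i,\varphi_l)+\sum_{u\in\bar{\mathcal N}_l^-}\mu(u,i)>s$;
- the positions $Y_{uj}$ with $u\notin\mathcal C_1$ and $I_K(\beta_u,\psi_j)+\sum_{i\in\bar{\mathcal N}_j^+}\mu(u,i)>s$.

By (3) and (5), $(s+1)\,\mathbb E|\Omega|\le6W^2md/k^2\le96mq^2d$.

*Step 3: splitting $H$.* Fix $Z\in K$. Call $(u,i)$ *regular* if $I_K(\alpha_i,\beta_u)\le s$ and $\mu(u,i)\le s$. For a regular pair, $t^s$ annihilates the quotient that defines $I_K$. We can therefore write
$$t^sZ=Z'+Z'',\qquad Z'\in K\cap\ker\beta_u,\quad Z''\in K\cap\ker\alpha_i. \tag{6}$$
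Set $P_{ui}=t^sH(Z')_{ui}$ and $Q_{ui}=t^sH(Z'')_{ui}$. These values do not depend on the splitting (6). Indeed, two choices of $Z'$ differ by an element of $K\cap\ker\alpha_i\cap\ker\beta_u$, on which $t^sH_{ui}$ vanishes because $\mu(u,i)\le s$.

For a pair that is not regular, set $(P_{ui},Q_{ui})=(0,t^{2s}H(Z)_{ui})$ if $i\in\mathcal B_1$, and $(P_{ui},Q_{ui})=(t^{2s}H(Z)_{ui},0)$ otherwise.

Then $P+Q=t^{2s}H(Z)$. Moreover, $P$ vanishes on the columns $\mathcal B_1$ and $Q$ vanishes on the rows $\mathcal C_1$. This follows from (6) for regular pairs, and from $Z\in K_1$ for the others. Thus $X=LP$ and $Y=QL$ satisfy $XB=0$, $CY=0$ and
$$XL+LY=L(P+Q)L=t^{2s}Z.$$

*Step 4: the exchange is supported in $\Omega$.* Consider a position $X_{li}$ outside $\Omega$. If $i\in\mathcal B_1$, then $X_{li}=0$. Otherwise $I_K(\alpha_i,\varphi_l)\le s$, so $t^sZ=Z'+Z''$ with $Z'\in K\cap\ker\varphi_l$ and $Z''\in K\cap\ker\alpha_i$.

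For $u\in\bar{\mathcal N}_l^-$ we have $\ker\varphi_l\subseteq\ker\beta_u$. All these pairs $(u,i)$ are therefore regular, and this single splitting serves as (6) for all of them. Hence
$$X_{li}=t^s\sum_{u\in\bar{\mathcal N}_l^-}L_{lu}H(Z')_{ui}=t^s(Z'T)_{li}=0,$$
since row $l$ of $Z'$ is zero.

Likewise, let $Y_{uj}$ be outside $\Omega$. It is zero if $u\in\mathcal C_1$. Otherwise we split with $Z'\in K\cap\ker\beta_u$ and $Z''\in K\cap\ker\psi_j$, and obtain $Y_{uj}=t^s(TZ'')_{uj}=0$. ∎

**Comment.** Take $\mathbb F=\mathbb R(z)$, $d=1$ and $s=0$. For any network, generic or not, there are then $6k$ additional signals after which every invisible perturbation is produced by an exchange on one fixed set of at most $96mq^2$ positions. The case $d>1$ handles perturbations that are only *nearly* invisible, and it is the one used below.

## 4 The delay of an EMP

We now measure how long a perturbation can remain hidden from the sensors. Let $A$ be the matrix with an indeterminate $a_e$ on each edge $e$, and let $\mathbb F$ be a field containing $\mathbb Q(a)$. For a locally valid EMP, $J(tA)$ has rank $m$ over $\mathcal O$.

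**Definition 5.** The **delay** of a locally valid EMP is the largest Smith exponent of $J(tA)$. Equivalently, it is the least $R$ such that
$$\operatorname{ord}(JZ)\le\operatorname{ord}Z+R\quad\text{for all perturbations }Z\neq0. \tag{7}$$

This is the inherent delay, in the sense of [21], of the linearized identification problem. Enlargement cannot increase it.

The choice $G=tA$ is no restriction. Since $T=\sum_pG^p$, each nonzero minor $P$ of $J$ is a power series in the modules with integer coefficients. If its lowest homogeneous part $P_0$ has degree $\rho$, then
$$G=tA+O(t^2)\quad\Longrightarrow\quad P(G)=t^{\rho}P_0(a)+O(t^{\rho+1}). \tag{8}$$
The Smith exponents, and hence (7), are therefore the same for every $G=tA+O(t^2)$.

**Theorem 4.1.** For any digraph and any $1\le k\le m$, every locally valid EMP has an enlargement by $8k$ signals whose delay is at most $900(m/k)^3$.

**Proof.** Apply Theorem 3.1 with $L=I-tA$, $s=\lceil288q^3\rceil$ and $d=3s$. Then $\mathbb E|\Omega|\le288mq^2\le ks$. Fix an outcome with $|\Omega|\le ks$, and let $J'$ be the Jacobian of $(\mathcal B',\mathcal C')$.

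*Part 1: at most $k$ Smith exponents of $J'$ are $d$ or more.* Let $\Psi$ send a pair $(X,Y)\in\mathcal O^\Omega$ to the entries of $XL+LY$ outside the edges, including the diagonal. By the construction of $\Omega$, the exchanges supported in $\Omega$ form the kernel of $\Psi$.

The entries of $\Psi$ are polynomials in $t$ of degree at most one. If $\Psi$ has rank $r$, a nonzero $r\times r$ minor has order at most $r$. The Smith exponents of $\Psi$ thus sum to at most $|\Omega|$. By the Smith form, the kernel of $\Psi$ over $\mathcal O_d$ is the sum of two submodules: the reduction of its kernel over $\mathcal O$, and a submodule of dimension at most $|\Omega|$.

An exchange over $\mathcal O$ produces $Z=0$, by (1) and the local validity of $(\mathcal B,\mathcal C)$. Only the second submodule can therefore produce nonzero perturbations, and
$$\dim(t^{2s}K')\le|\Omega|\le ks.$$
Each Smith exponent of $J'$ that is at least $d$ contributes a direct summand $\mathcal O_d$ to $K'$, and hence contributes $d-2s=s$ to this dimension. There are at most $k$ such exponents.

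*Part 2: removing them.* By Part 1 and the Smith form of $J'$, the constant terms $Z(0)$ of the perturbations with $J'Z\equiv0 \pmod{t^d}$ lie in a subspace of $\mathbb F^m$ of dimension at most $k$. Choose at most $k$ edges whose coordinates determine the vectors of this subspace. For each chosen edge $(j,i)$, excite $j$ and measure $i$.

Since $H(Z)_{ij}\equiv Z_{ij}\pmod t$, the new Jacobian $J''$ has the property that $J''Z\equiv0\pmod{t^d}$ implies $Z(0)=0$. The delay is thus at most $d-1\le900q^3$. We have added at most $6k+2k$ signals. ∎

## 5 Decomposing a network into pieces of bounded size

Theorem 4.1 is a first-order statement. Since local identifiability does not imply identifiability [7], a short impulse response could still be shared by two distant networks. In this section we exclude this for FIR modules,
$$G_e=\theta_{e,1}t+\dots+\theta_{e,D}t^D. \tag{9}$$
The case $D=1$ is that of a structured state-space model.

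**Theorem 5.1.** For all $\Delta,D\ge1$ and $0<\varepsilon\le1$ there is an integer $h=h(\Delta,D,\varepsilon)$ with the following property. Every locally valid EMP of a digraph with degrees at most $\Delta$ has an enlargement by $\varepsilon n$ signals such that, for almost all $\theta$ and all $\tilde\theta$ in (9),
$$M(\tilde\theta)\equiv M(\theta)\pmod{t^{h+1}}\quad\Longrightarrow\quad M(\tilde\theta)=M(\theta).$$
If the original EMP is valid, it follows that $\tilde\theta=\theta$.

The transfer matrix $M$ has McMillan degree at most $nD$, so the horizon $2nD$ always suffices. We may therefore assume that $k=\lfloor\varepsilon n/(4\Delta+20)\rfloor$ is at least $1$.

We treat $\theta$ as a vector of indeterminates and let $\mathbb F$ be an algebraic closure of $\mathbb C(\theta)$. In this section, *bounded* means bounded by a function of $(\Delta,D,\varepsilon)$ that depends neither on the digraph nor on $h$. Thus $n/k$ and $m/k$ are bounded. For matrices over $\mathbb F((t))$ we use the following terms.

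- A matrix is *moderate* if its order is at least minus a bounded number.
- A matrix is *simple* if it has a bounded number of nonzero entries, each a rational function of $t$ of bounded degree.
- $x\approx y$ means that the order of $x-y$ is at least $h$ minus a bounded number.

Simple matrices are moderate, and multiplication by a moderate matrix preserves $\approx$. We choose $h$ at the end, larger than a suitable sum of the bounds that occur. Then **a simple matrix that is $\approx0$ is zero.**

**Definition 6.** A node set $\mathcal S$ is **tame** for $\mathcal C$ if $T_{\mathcal{CS}}=UN$ and $N=U'T_{\mathcal{CS}}$ for some simple $N$ and moderate $U,U'$, all with coefficients in $\mathbb C(\theta)$. Tameness for $\mathcal B$ is defined dually, by $T_{\mathcal{SB}}=NV$ and $N=T_{\mathcal{SB}}V'$.

**Lemma 5.1.** Given at most $2m$ node sets of bounded size, one can add at most $4k$ measurements so that all of them are tame for $\mathcal C$. The dual statement holds for excitations.

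**Proof.** Let the sets have size at most $\sigma$, and put $p=2m\sigma$.

Call a node *useful* for $\mathcal S$ if measuring it increases the maximal number of vertex-disjoint paths from $\mathcal S$ to $\mathcal C$. While some node is useful for more than $p/k$ sets, measure it. This happens at most $k$ times, since the numbers of paths sum to at most $p$. Afterwards, all but at most $k/\sigma$ sets have at most $np\sigma/k^2$ useful nodes, which is a bounded number.

For such a set $\mathcal S$, let $\mathcal Q$ be the minimum $\mathcal S$–$\mathcal C$ separator closest to $\mathcal S$. This means that the set $\Gamma$ of nodes reachable from $\mathcal S$ without meeting $\mathcal Q$ is contained in the corresponding set of every other minimum separator [22]. By Menger's theorem every node of $\Gamma$ is useful, so $|\Gamma|$ is bounded. The final segments of a maximum family of disjoint paths link $\mathcal Q$ to $\mathcal C$ and avoid $\Gamma$.

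For each remaining set, measure all its nodes and take $\mathcal Q=\mathcal S$, $\Gamma=\emptyset$ and paths of length zero. This costs at most $k$ measurements.

We now shorten these paths, of which there are at most $p$. Let $\lambda=\lceil np/k^2\rceil$, and call a path *long* if none of its first $\lambda$ nodes is measured. While some node is among the first $\lambda$ nodes of more than $p/k$ long paths, measure it. This happens at most $k$ times and leaves at most $k$ long paths, whose first nodes we measure.

Each $\mathcal Q$ is now linked to a set $\mathcal C_{\mathcal S}\subseteq\mathcal C\setminus\Gamma$ by disjoint paths of bounded length. The order of $\det T_{\mathcal C_{\mathcal S}\mathcal Q}$ is at most their total length, as one sees by setting $G_e=t$ on the paths and $G_e=0$ elsewhere. So $T_{\mathcal C_{\mathcal S}\mathcal Q}$ has a moderate inverse.

Let $G_\Gamma$ be $G$ with the columns outside $\Gamma$ set to zero. For $x$ supported in $\mathcal S$, the vector $\xi=(I-G_\Gamma)^{-1}x$ is supported in $\Gamma\cup\mathcal Q$. Write it as $\xi_\Gamma+\xi_{\mathcal Q}$. Then $x=L\xi_\Gamma+\xi_{\mathcal Q}$, so
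$$Tx=\xi_\Gamma+T\xi_{\mathcal Q}.$$
Let $Nx$ list the entries of $\xi$ in $\mathcal Q\cup(\mathcal C\cap\Gamma)$. The matrix $N$ is simple, and the last identity gives $U$. Its rows $\mathcal C_{\mathcal S}$ recover $\xi_{\mathcal Q}$ from $CTx$, and its rows $\mathcal C\cap\Gamma$ then recover the rest of $Nx$. This gives $U'$. Reversing all edges proves the dual statement. ∎

**Proof of Theorem 5.1.** By Theorem 4.1, $8k$ signals give a bounded delay $R$. Take $h\ge R+D$. For the current EMP, let $\mathbb D\subseteq\mathbb C(\theta)$ be the field generated over $\mathbb C$ by the coefficients of $M$ up to $t^h$.

By (7), the coefficients up to $t^{R+D}$ have a Jacobian of rank $mD$ with respect to $\theta$. They are polynomials of degree at most $R+D$, so Bézout's theorem gives
$$[\mathbb C(\theta):\mathbb D]\le(R+D)^{mD}. \tag{10}$$

*Step 1: making the other solutions depend sparsely on $\theta$.* To *equip* an edge $f=(j,i)$ means to excite and measure all nodes of $\bar{\mathcal N}_i^-$. This has two effects.

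- The parameters of $G_f$ belong to $\mathbb D$, because $G_{i\mathcal N}=T_{i\mathcal N}(T_{\mathcal{NN}})^{-1}$ for $\mathcal N=\mathcal N_i^-$.
- The field $\mathbb D$ is closed under $\partial_f=\partial/\partial\theta_{f,1}$, because $\partial_fT_{cb}=t\,T_{ci}T_{jb}$.

Let $d_0=(R+D)^{mD/k}$. While some parameter has degree greater than $d_0$ over $\mathbb D$, equip its edge. By (10), this happens at most $k$ times. The degrees of the parameters now sum to at most $mDd_0$. Next, while equipping some edge would lower more than $mDd_0/k$ of these degrees, equip it. This also happens at most $k$ times.

Call the resulting field $\mathbb D_1$. Let $\mathcal E_f$ consist of $f$ and of the edges that carry a parameter whose degree would be lowered by equipping $f$. Each $\mathcal E_f$ has bounded size.

Let $\vartheta$ be a parameter of an edge outside $\mathcal E_f$, and let $\chi$ be its monic minimal polynomial over $\mathbb D_1$. Then $\chi$ is also its minimal polynomial over the field obtained by equipping $f$. Applying $\partial_f$ to the coefficients of $\chi$ gives a polynomial of lower degree over that field. It vanishes at $\vartheta$, because $\partial_f\vartheta=0$, and so it is zero. The derivation $\partial_f$ extends uniquely to $\mathbb F$, and $\chi$ has simple roots. Therefore
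$$\partial_f\tilde\vartheta=0\quad\text{for every root }\tilde\vartheta\text{ of }\chi. \tag{11}$$

*Step 2: the final EMP.* Let $\mathcal T_f$ be the set of tails of the edges in $\mathcal E_f$. Let $\mathcal S_j$ consist of $\bar{\mathcal N}_j^+$ and of the heads of the edges in $\mathcal E_f$, for all $f$ that enter a node of $\bar{\mathcal N}_j^+$. These sets have bounded size. By Lemma 5.1, $8k$ more signals make every $\mathcal T_f$ tame for $\mathcal B$ and every $\mathcal S_j$ tame for $\mathcal C$. The total number of added signals is at most $16k+4(\Delta+1)k\le\varepsilon n$.

From now on $B$, $C$, $M$ and $\mathbb D\supseteq\mathbb D_1$ refer to this EMP. Take any embedding of $\mathbb C(\theta)$ into $\mathbb F$ that fixes $\mathbb D$, and let $\tilde G,\tilde L,\tilde T$ be the images of $G,L,T$. The embedding preserves orders and degrees in $t$, so the tameness factorizations carry over to $\tilde T$. Also,
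$$C\tilde TB\equiv CTB\pmod{t^{h+1}}. \tag{12}$$
We shall show that (12) is an equality.

*Step 3: comparing the two networks along one edge.* Write $u_i=CTe_i$ and $v_j=e_j^\top TB$, and let $f=(j,i)$. By (11), $Z_f=\partial_f\tilde G$ is supported in $\mathcal E_f$, hence simple. Differentiating (12) gives
$$C\tilde TZ_f\tilde TB\approx t\,u_iv_j .$$
Since $\mathcal T_f$ is tame, there are a simple $\Xi_f$ and moderate $V,V'$ with $Z_f\tilde TB=\Xi_fV$ and $\Xi_f=Z_f\tilde TBV'$. The nonzero rows of $\Xi_f$ are heads of edges in $\mathcal E_f$.

By (7), applied to $Z=e_ie_j^\top$, some entry of $v_j$ has order at most $R$. Multiply the last relation on the right by $V'$, or else select the column of that entry and divide by $t$ times the entry. We obtain a moderate row $\rho_f$ and a moderate column $y_f$ such that
$$C\tilde T\,\Xi_f\approx u_i\rho_f,\qquad C\tilde T\,\Xi_fy_f\approx u_i. \tag{13}$$
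The bound on the order of $v_j$ also shows that every node can be reached from $\mathcal B$ in at most $R+1$ steps.

*Step 4: each $u_i$ satisfies $u_i\approx C\tilde Tx_i$ for a simple $x_i$.* For $i\in\mathcal B$ take $x_i=e_i$. For the other nodes we construct $x_i$ in the column space of $\Xi_f$, for some edge $f$ entering $i$, by induction on the distance from $\mathcal B$. There are at most $R+1$ induction steps, so all quantities remain bounded.

Suppose that $x_j$ is known. The identities $T=I+TG$ and $C=C\tilde T\tilde L$ give
$$u_j=C\tilde T\tilde Le_j+\sum_{i\in\mathcal N_j^+}G_{ij}u_i. \tag{14}$$
Let $N_j$ be the simple factor of $\tilde T_{\mathcal{CS}_j}$. By (13), (14) and tameness,
$$N_j\sum_{f=(j,i)}G_{ij}\,\Xi_fy_f\approx N_j(x_j-\tilde Le_j).$$
This has the form $\Lambda y\approx c$, with $\Lambda$ and $c$ simple and $y$ moderate. Inverting a maximal nonsingular submatrix of $\Lambda$ gives a simple $\Lambda^-$ with $\Lambda\Lambda^-\Lambda=\Lambda$. The vector $y^0=\Lambda^-c$ is simple, and $\Lambda y^0\approx\Lambda\Lambda^-\Lambda y=\Lambda y$.

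By tameness and (13), the scalars $\lambda_i=\rho_f(y_f-y_f^0)$ therefore satisfy $\sum_iG_{ij}\lambda_iu_i\approx0$. The perturbation $Z=\sum_iG_{ij}\lambda_ie_ie_j^\top$ has $JZ\approx0$, and (7) gives $\lambda_i\approx0$ for all $i\in\mathcal N_j^+$. Hence $C\tilde T\,\Xi_fy_f^0\approx u_i$. We take $x_i=\Xi_fy_f^0$ whenever $x_i$ is not yet defined.

*Step 5: from $\approx$ to equality.* For every node $j$, the vector
$$r_j=x_j-\tilde Le_j-\sum_{i\in\mathcal N_j^+}G_{ij}x_i$$
is simple and supported in $\mathcal S_j$. By (14) and Step 4, $C\tilde Tr_j\approx0$. Thus $N_jr_j$ is simple and $\approx0$, so it is zero, and $C\tilde Tr_j=0$ exactly.

With $X=[x_1\ \cdots\ x_n]$, this reads $C\tilde T(XL-\tilde L)=0$, that is, $C\tilde TX=CT$. Since $XB=B$, we get $C\tilde TB=CTB$.

Every coefficient of $M$ is thus fixed by all embeddings over $\mathbb D$, and so belongs to $\mathbb D$. In particular, the coefficients up to $t^{2nD}$ are rational functions of those up to $t^h$. For almost all numerical $\theta$, none of the finitely many denominators vanishes. Any $\tilde\theta$ that matches $\theta$ up to lag $h$ then matches it up to lag $2nD$, and $M(\tilde\theta)=M(\theta)$. ∎

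For $b\in\mathcal B$, call *ball of $b$* the subdigraph induced by the nodes reachable from $b$ in at most $h$ steps. It has at most $(\Delta+1)^h$ nodes.

**Corollary 5.1.** Every digraph with degrees at most $\Delta$ has a valid EMP, of cardinality at most $1+\varepsilon$ times the minimum, with the following property. For almost all $\theta$, the modules (9) are uniquely determined within that class by the impulse responses up to lag $h(\Delta,D,\varepsilon)$ of the isolated balls, each ball being excited at $b$ only and measured at its nodes in $\mathcal C$.

**Proof.** Apply Theorem 5.1 to a minimal EMP, whose cardinality is at least $n$. Since the modules are strictly proper, a walk from $b$ that leaves the ball contributes only to lags greater than $h$. ∎

**Important comment.** The balls play the role of the induced trees of [11], and they may overlap. They differ in that they keep the nodes reached by several paths, and in that their equations are solved jointly. We do not claim that each ball is identifiable on its own.

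## 6 Design algorithm of an accurate EMP

We now let $y=Mr+v$, where $r$ and $v$ are independent white Gaussian signals with identity covariance. The information matrix at frequency $\omega$ is $\mathcal I(\omega)=J^*J$, with $J$ evaluated at $G(e^{\mathrm i\omega})$. The Cramér–Rao variance of module $e$, with all other modules unknown, is
$$V_e(\omega)=[\mathcal I(\omega)^{-1}]_{ee}=\max_{Z\ne0}\frac{|Z_e|^2}{\|JZ\|^2}, \tag{15}$$
where the norm is the Frobenius norm. Writing $\langle\cdot\rangle$ for the average over $\omega$, we use the criterion
$$\ell_e=\langle\log(1+V_e)\rangle .$$
Corollary 6.2 relates it to the parameter covariance.

**Assumptions on the network matrix.** $G$ is drawn from a prior distribution such that, for some $\kappa\ge1$ and $0<\gamma\le1$:

- **(A1)** $G$ is strictly proper, $G$ and $T$ are stable, $\|L\|_\infty\le\kappa$ and $\|T\|_\infty\le\kappa$;
- **(A2)** the first impulse response coefficients $a_e$ of the modules are independent, with densities at most $1/\gamma$.

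For example, (A1) holds with $\kappa=2$ if the modules are stable, strictly proper and of gain at most $1/(2\Delta)$. Assumption (A2) is a quantitative form of genericity. It places no condition on the later coefficients.

**Algorithm 1** (Enlargement of an EMP).

*Input:* a locally valid EMP, an integer $k$, and a prior or a nominal model.

1. Form the random enlargement of Definition 4. Draw it afresh until at most $k$ Smith exponents of $J(tA)$ are $3\lceil288q^3\rceil$ or more.
2. Remove these exponents as in Part 2 of the proof of Theorem 4.1.
3. Let $\mathcal I_\emptyset$ be the information matrix of the resulting EMP. For a set $S$ of edges, let $\mathcal I_S$ be $\mathcal I_\emptyset$ with $1$ added to the diagonal entries in $S$.
4. Start from $S=\emptyset$. Repeat $\lfloor k/(\Delta+1)\rfloor$ times: add to $S$ an edge $e\notin S$ that maximizes $g_e(S)=\mathbb E\langle\log(1+[\mathcal I_S^{-1}]_{ee})\rangle$.
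5. For each $(j,i)\in S$, measure $\bar{\mathcal N}_i^-$ and excite $\bar{\mathcal N}_j^+$.

Each draw in step 1 succeeds with positive probability, by the proof of Theorem 4.1. The algorithm adds at most $10k$ signals.

**Theorem 6.1.** There is an absolute constant $c$ such that the following holds under (A1) and (A2), for every locally valid EMP of a digraph with degrees at most $\Delta$ and every $1\le k\le m$.

(i) If Algorithm 1 is run with the prior, then for every edge $e$,
$$\mathbb E\,\ell_e\le c\,\Delta\,(m/k)^4\log(8\kappa/\gamma).$$

(ii) Let $0<\eta<1$. With probability at least $1-\eta$ over $G$, Algorithm 1 run with $G$ as nominal model gives
$$\max_e\ell_e\le c\,\Delta\,(m/k)^4\log\big(8\kappa/(\gamma\eta)\big).$$

The proof needs one elementary lemma.

**Lemma 6.1.** Under (A2), a nonzero polynomial $P_0$ with integer coefficients and degree at most $\rho$, where $\rho\ge1$, satisfies $\mathbb E|P_0(a)|^{-1/(2\rho)}\le(8/\gamma)^{1/2}$.

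**Proof.** For any $\zeta\in\mathbb C$,
$$\mathbb E|a_e-\zeta|^{-1/2}\le\gamma^{-1}\int_{-\gamma/2}^{\gamma/2}|x|^{-1/2}dx=(8/\gamma)^{1/2}.$$
Factor $P_0$ in its first variable as $P_1\prod_{i=1}^r(a_1-\zeta_i)$. The leading coefficient $P_1$ is an integer polynomial in the other variables, of degree at most $\deg P_0-r$. By Hölder's inequality, averaging $|P_0|^{-1/(2\rho)}$ over $a_1$ gives at most $(8/\gamma)^{r/(2\rho)}|P_1|^{-1/(2\rho)}$. Repeat with $P_1$. The degrees $r$ sum to at most $\rho$, and the process ends with a nonzero integer. ∎

**Proof of Theorem 6.1.** Let $R=\lfloor900q^3\rfloor$ and $F(S)=\mathbb E\langle\log\det\mathcal I_S\rangle$. In case (ii), the expectations in $F$ and $g_e$ are omitted.

*Part 1: the total information.* After step 2 the Smith exponents sum to at most $mR$. So some $m\times m$ minor $P$ of $J$ has a lowest homogeneous part $P_0$ of degree at most $mR$. By (A1), $P(G)$ is analytic on $|t|\le1$. The Cauchy–Binet formula, Jensen's formula and (8) give
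$$\langle\log\det\mathcal I_\emptyset\rangle\ge2\langle\log|P(G)|\rangle\ge2\log|P_0(a)|.$$
Apply Lemma 6.1 with $\rho=mR$. In case (i), Jensen's inequality yields $F(\emptyset)\ge-2mR\lambda$ with $\lambda=\log(8/\gamma)$. In case (ii), Markov's inequality yields the same bound with $\lambda=\log(8/(\gamma\eta^2))$, with probability at least $1-\eta$.

On the other hand, $\|J\|\le\kappa^2$, so $\mathcal I_S\preceq2\kappa^4I$. Hence, for all $S$,
$$F(S)-F(\emptyset)\le m\tau,\qquad\tau=\log(2\kappa^4)+2R\lambda. \tag{16}$$

*Part 2: each module.* For $e\notin S$ we have $F(S\cup\{e\})-F(S)=g_e(S)$, and $g_e(S)$ does not increase as $S$ grows. Let $S$ be the final set and $e\notin S$. Each of the $|S|$ greedy increments was at least $g_e(S)$. Applying (16) to $S\cup\{e\}$ gives
$$g_e(S)\le\frac{m\tau}{|S|+1}\le(\Delta+1)q\tau.$$
The same bound holds for $e\in S$, since then $[\mathcal I_S^{-1}]_{ee}\le1$.

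Finally, let $J$ and $\mathcal I$ refer to the EMP after step 5. Since $Z=LH(Z)L$, an entry $Z_e$ with $e\in S$ involves only observed entries of $H(Z)$. Replacing the other entries by zero shows that $\sum_{e\in S}|Z_e|^2\le\kappa^4\|JZ\|^2$. Together with $\mathcal I_\emptyset\preceq\mathcal I$, this gives $\mathcal I_S\preceq2\kappa^4\mathcal I$. Therefore
$$\mathbb E\,\ell_e\le(\Delta+1)q\tau+\log(2\kappa^4),$$
without the expectation in case (ii). Both claims follow. ∎

**Corollary 6.1.** Let the degrees be at most $\Delta$, let $0<\varepsilon\le1$, and assume (A1) and (A2). Every valid EMP has an enlargement by $\varepsilon n$ signals such that, for every edge $e$,
$$\mathbb E\,\ell_e\le c'\Delta^5\varepsilon^{-4}\log(8\kappa/\gamma),$$
where $c'$ is an absolute constant. In particular, this accuracy is attained within a factor $1+\varepsilon$ of the minimal cardinality.

**Proof.** If $n\ge10/\varepsilon$, take $k=\lfloor\varepsilon n/10\rfloor$, so that $q\le20\Delta/\varepsilon$.

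Otherwise add nothing. The entries of $\det(I-tA)^2J(tA)$ have degree at most $2n$ in $t$, so a nonzero maximal minor has order at most $2nm$. Then (16) holds with $R=2n$. Taking $S=\{e\}$ gives $\mathbb E\,\ell_e\le m\tau$, which is within the bound. ∎

**Corollary 6.2.** For the FIR modules (9), the block of module $e$ in the inverse of the per-sample Fisher information matrix is at most $4^D\exp(\ell_e)\,I$.

**Proof.** Let $Z$ be the perturbation with coefficient vector $\delta$. The Fisher quadratic form is $\langle\|JZ\|^2\rangle$. By (15) and Jensen's inequality,
$$\langle\|JZ\|^2\rangle\ge\langle|Z_e|^2/V_e\rangle\ge\exp\big(\langle\log|Z_e|^2\rangle-\ell_e\big)\ge4^{-D}\exp(-\ell_e)\,\|\delta_e\|^2 .$$
The last step is Mahler's inequality [23]: the moduli of the coefficients of a polynomial $p$ sum to at most $2^{\deg p}\exp\langle\log|p|\rangle$. The claim follows by taking a Schur complement. ∎

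## 7 Example

We show that the additional signals in Corollary 6.1 cannot be dispensed with, even for a DAG whose paths have at most two edges.

Fix $N\ge1$. Take sources $s_1,\dots,s_{N+1}$, sinks $o_1,\dots,o_{N+1}$, and nodes $u_j,v_j,p_j,p_j'$ for $1\le j\le N$. The edges are $(s_{N+1},o_{N+1})$ and, for each $j\le N$,
$$(s_j,v_j),\quad(s_{j+1},v_j)^\star,\quad(v_j,o_j),\quad(p_j,v_j),\quad(p_j,o_j),$$
$$(s_{j+1},u_j),\quad(u_j,o_j),\quad(u_j,o_{j+1})^\star,\quad(u_j,p_j'),\quad(s_{j+1},p_j').$$
There are $6N+2$ nodes, and $\Delta=4$. Let $G_e=a_et$, where the $a_e$ are independent and uniform on $[1/16,1/8]$ for starred edges and on $[1/64,1/32]$ for the others. Then (A1) and (A2) hold with $\kappa=2$ and $\gamma=1/64$.

**The minimal EMP.** Each $u_j$ is a dource, because of $p_j'$, and each $v_j$ is a dink, because of $p_j$. By Section 3, every locally valid EMP contains
$$\mathcal B_0=\{s_j,p_j,u_j\}_j,\qquad\mathcal C_0=\{o_j,p_j',v_j\}_j.$$
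This EMP is valid. The modules entering $v_j$ and those leaving $u_j$ are entries of $M$. The modules $x_j=G_{o_jv_j}$ and $y_j=G_{u_js_{j+1}}$ follow successively from
$$M_{o_1s_1}=G_{v_1s_1}x_1,$$
$$M_{o_js_{j+1}}=G_{v_js_{j+1}}x_j+G_{o_ju_j}y_j\qquad(j\le N), \tag{17}$$
$$M_{o_{j+1}s_{j+1}}=G_{o_{j+1}u_j}y_j+G_{v_{j+1}s_{j+1}}x_{j+1}\qquad(j<N). \tag{18}$$
Each remaining edge joins a source to a sink and follows from the corresponding entry of $M$. Thus $(\mathcal B_0,\mathcal C_0)$ is the only minimal EMP, and it has one signal per node.

**Its accuracy.** At any frequency, perturb $x_1$ by $1$. Perturb $y_1,x_2,\dots,y_N$ so that (17) and (18) are unchanged, and compensate on the edges from sources to sinks. Each of the $2N-1$ equations at least doubles the modulus of the perturbation. The only entry of $M$ that changes is $M_{o_1s_1}$, and it changes by at most $1/32$. By (15), the module $y_N$ has $V_e(\omega)\ge16^N$ at every frequency.

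Now take any number of disjoint copies of this DAG, and let $\varepsilon<1/(6N+2)$. A valid EMP within a factor $1+\varepsilon$ of the minimum adds no signal to at least one copy. Some module therefore has $\ell_e\ge N\log16$. For $\Delta=4$, $\kappa=2$ and $\gamma=1/64$, the best possible bound in Corollary 6.1 thus grows at least like $\varepsilon^{-1}$ and at most like $\varepsilon^{-4}$.

## 8 Conclusion

In networks of bounded degree, a factor $1+\varepsilon$ in cardinality removes the dependence on network size from two aspects of identification. Generic strictly proper FIR modules of a given length are determined by the joint data of pieces of bounded size, which supports the decomposition viewpoint of [11] for arbitrary topologies. Under (A1) and (A2), the expected log-variance of every module is bounded as well. In this asymptotic sense, parsimony and accuracy can be pursued one after the other.

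Three questions remain open. The exponent of $1/\varepsilon$ in the accuracy bound lies between $1$ and $4$. The horizon in Theorem 5.1 is much larger than the polynomial delay of Theorem 4.1, and we do not know whether this is necessary. Finally, our variance bounds are asymptotic in the number of data, and they provide neither a finite-sample guarantee nor an efficient estimator.
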